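# On Stochastic Approximations Driven by Sample Averages: A Short Convergence Proof via the Nearest-Point Property

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bartusek and Makowski proved that a projected stochastic approximation driven by sample averages converges a.s. to an asymptotically stable point of the associated projected ODE. They assume that the errors converge exponentially, and that the iterates are bounded and return infinitely often to a compact subset of the domain of attraction. Their proof reduces the claim to a theorem of Kushner and Clark. We give a short self-contained proof, for an arbitrary closed convex constraint set and a drift which is merely continuous. It rests on one inequality: a projected step is at least as close to the unprojected step as any other feasible step. Averaging this inequality over time identifies the limiting ODE. No reflection process, normal cone, weak convergence or Lyapunov function is needed.

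## 1. INTRODUCTION

Suppose that a root of a mapping $h:\Theta\to\mathbb R^p$ is sought in a closed convex set $\Theta$, and that only noisy evaluations of $h$ are available. The projected form of the Robbins–Monro procedure [15] is

$$\theta_0\in\Theta,\quad \theta_{n+1}=\Pi_\Theta\{\theta_n+a_{n+1}Z_{n+1}\},\qquad n=0,1,\ldots \tag{1.1}$$

where $Z_{n+1}$ estimates $h(\theta_n)$. Building on the work of Dupuis and Simha [8], Bartusek and Makowski [2] studied estimates computed from sample averages over growing windows. Their main result [2, Thm. 1] gives a.s. convergence of the iterates. They verify a noise condition and then appeal to Kushner and Clark [13, Thm. 5.3.1], so a complete proof along their lines must include a proof of that theorem.

The main difficulty is to show that limits of the interpolated iterates solve the projected ODE, whose right-hand side is discontinuous at the boundary of $\Theta$. We know of two established ways of doing this.

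The first, used in [13,14], carries along a second process formed from the accumulated projection corrections. One proves equicontinuity of both processes, differentiates their limits almost everywhere, and locates the limiting correction by upper semicontinuity of the normal cone. Borowski and Miasojedow [4] give a detailed account for hyperrectangles. The second treats the recursion as a perturbed differential inclusion and applies a limit theorem based on weak compactness of the velocities [3,7]. Cao and Saoud [5] give a recent deterministic treatment of projected schemes through inclusions.

Both ways lead to an inclusion involving the normal cone. A further argument, based on Moreau's decomposition, converts it into the projected ODE; see [6,11] and [5, Sec. 3]. Kulkarni and Horn [12] give an elementary discrete convergence proof, but for unprojected recursions under a sign condition on the drift.

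The proof below dispenses with the second process, the inclusion and the conversion. The definition of a nearest point bounds the distance between the velocity of the algorithm and the drift, and this bound survives averaging by the triangle inequality. The difference quotients of a limiting path therefore form a minimizing family for a nearest-point problem. So do the quotients which define the projected ODE. Since the problem has only one solution, the two limits agree. This saving is independent of the noise model and applies even to noise-free iterations.

The other ingredients are classical. Interpolation, the Arzelà–Ascoli theorem and the concluding excursion argument belong to the ODE method [13,14], and exponential bounds over growing windows appear in [8]. The closest antecedent we know for the identification step is in the theory of slow viable solutions [1, Chap. 6], [10], where a velocity of minimal norm is singled out by a ball of upper semicontinuous radius. Our contribution is to apply a comparison of this kind directly to the steps of (1.1).

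Sections 2 and 3 recall the setting of [2]. The theorem is stated in Section 4, and its entire proof occupies Section 5. Section 6 is a supplement on checking the noise hypothesis, and Section 7 comments on the scope of the argument.

Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and scalar product, and $\Pi_\Theta\{v\}$ is the unique point of $\Theta$ nearest to $v$.

## 2. THE BASIC INGREDIENTS

The data are a nonempty closed convex set $\Theta\subseteq\mathbb R^p$, a Borel subset $E$ of a Euclidean space, and Borel mappings $f:\Theta\times E\to\mathbb R^d$ and $g:\Theta\times\mathbb R^d\to\mathbb R^p$. The gains $a_n$ and the positive integer window lengths $\ell_n$ are deterministic and satisfy:

**(A)** $a_n\downarrow0$ and $\sum_n a_n=\infty$. In particular, every $a_n$ is positive.

**(L)** The $\ell_n$ are non-decreasing, and $\sum_n e^{-\beta\ell_n}<\infty$ for every $\beta>0$.

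Let $\mathbf P_{\theta,x}$ be the law of an $E$-valued sequence $\{\xi_\ell,\ \ell=0,1,\ldots\}$ started at $x$ and run with parameter $\theta$. These laws satisfy:

**(P1)** The probability of each measurable finite-dimensional rectangle is a Borel function of $(\theta,x)$.

**(P2)** For some Borel mapping $F:\Theta\to\mathbb R^d$ and all $(\theta,x)$, the centered averages

$$S_L(\theta)\equiv\frac1L\sum_{\ell=1}^L f(\theta,\xi_\ell)-F(\theta) \tag{2.1}$$

tend to zero $\mathbf P_{\theta,x}$-a.s. as $L\to\infty$.

## 3. MODEL AND ASSUMPTIONS

The algorithm runs under a probability measure $\mathbf P$, from a random initial parameter and state. Conditionally on the past, the observations $X_{n+1,1},\ldots,X_{n+1,\ell_{n+1}}$ are distributed as $\xi_1,\ldots,\xi_{\ell_{n+1}}$ under $\mathbf P_{\theta_n,x}$, where $x$ is the most recent state. The parameter is updated by (1.1) with

$$Z_{n+1}\equiv g\Big(\theta_n,\ \frac1{\ell_{n+1}}\sum_{\ell=1}^{\ell_{n+1}}f(\theta_n,X_{n+1,\ell})\Big). \tag{3.1}$$

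The drift and the errors are

$$h(\theta)\equiv g(\theta,F(\theta)),\qquad \gamma_{n+1}\equiv Z_{n+1}-h(\theta_n). \tag{3.2}$$

They are subject to two assumptions:

**(H)** $h$ is continuous on $\Theta$.

**(E)** For every $\varepsilon>0$ there is $\beta>0$ such that $\mathbf P[\|\gamma_n\|\ge\varepsilon]\le e^{-\beta\ell_n}$ for all large $n$.

## 4. THE CONVERGENCE RESULT

For $\theta\in\Theta$ and $v\in\mathbb R^p$, set

$$\bar\Pi_\Theta(\theta,v)\equiv\lim_{\Delta\downarrow0}\frac{\Pi_\Theta\{\theta+\Delta v\}-\theta}{\Delta}. \tag{4.1}$$

The existence of this limit is part of Lemma 2 below. The projected ODE is

$$\frac{dy}{dt}(t)=\bar\Pi_\Theta\big(y(t),h(y(t))\big),\qquad t\ge0. \tag{4.2}$$

By a *solution* we mean a Lipschitz mapping $y:[0,\infty)\to\Theta$ whose right derivative exists and satisfies (4.2) at every $t$. Such a mapping is also a solution in the usual sense, which asks only for absolute continuity and for (4.2) almost everywhere. Stability hypotheses made on that wider class therefore imply the ones used here.

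The *domain of attraction* $\mathcal A(\theta^\star)$ consists of the points of $\Theta$ from which every solution tends to $\theta^\star$. The point $\theta^\star$ is *locally asymptotically stable* if $\mathcal A(\theta^\star)$ is a neighborhood of $\theta^\star$ in $\Theta$ and if, for each $\varepsilon>0$, all solutions starting close enough to $\theta^\star$ remain within $\varepsilon$ of it. Uniqueness of solutions is not assumed.

**Theorem 1.** *Assume* **(A)**, **(L)**, **(P1)–(P2)**, **(H)** *and* **(E)**, *and let $\theta^\star\in\Theta$ be locally asymptotically stable for (4.2). Suppose that:*

*(i): $\sup_n\|\theta_n\|<\infty$ a.s.;*

*(ii): for some compact set $K\subseteq\mathcal A(\theta^\star)$, a.s. $\theta_n\in K$ for infinitely many $n$.*

*Then $\theta_n\to\theta^\star$ a.s.*

This is Theorem 1 of [2], without its requirement that $\theta^\star$ be an interior point of $\Theta$.

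## 5. A PROOF OF THEOREM 1

Let $\theta,z\in\Theta$, $v\in\mathbb R^p$, $\Delta>0$ and $0\le\lambda\le1/\Delta$. The point $\theta+\Delta\lambda(z-\theta)$ lies in $\Theta$ by convexity, so it is no closer to $\theta+\Delta v$ than $\Pi_\Theta\{\theta+\Delta v\}$ is. Dividing by $\Delta$ gives

$$\Big\|\frac{\Pi_\Theta\{\theta+\Delta v\}-\theta}{\Delta}-v\Big\|\le\|\lambda(z-\theta)-v\|. \tag{5.1}$$

We use this inequality twice, first for the ODE and then for the algorithm. Write

$$C(\theta)\equiv\{\lambda(z-\theta):\ \lambda\ge0,\ z\in\Theta\}$$

for the convex cone of feasible directions at $\theta$.

**Lemma 2.** *Fix $\theta\in\Theta$ and $v\in\mathbb R^p$. The limit (4.1) exists. It is also the limit, as $\Delta\downarrow0$, of every family $\{u_\Delta,\ \Delta>0\}$ in $C(\theta)$ such that*

$$\limsup_{\Delta\downarrow0}\|u_\Delta-v\|\le\|w-v\|\qquad\text{for all } w\in C(\theta). \tag{5.2}$$

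**Proof.** Such a family is bounded as $\Delta\downarrow0$, and each of its cluster points is a point nearest to $v$ in the closure of $C(\theta)$. That closure is convex, so the nearest point is unique. Hence all such families converge to the same limit. By (5.1), the quotients in (4.1) form one of them. ■

Set $t_0\equiv0$ and $t_n\equiv a_1+\cdots+a_n$, so that $t_n\uparrow\infty$. Let $\bar\theta:[0,\infty)\to\Theta$ be affine on each $[t_n,t_{n+1}]$, with $\bar\theta(t_n)=\theta_n$.

**Lemma 3.** *Fix a sample path on which the $\theta_n$ are bounded and $\gamma_n\to0$. Every sequence of times $s_k\to\infty$ has a subsequence along which $\bar\theta(s_k+\cdot)$ converges, uniformly on bounded intervals, to a solution of (4.2).*

**Proof.** For $t_n<s<t_{n+1}$ the slope is $\bar\theta'(s)=(\theta_{n+1}-\theta_n)/a_{n+1}$, and (5.1) reads

$$\|\bar\theta'(s)-Z_{n+1}\|\le\|\lambda(z-\theta_n)-Z_{n+1}\|,\qquad z\in\Theta,\quad 0\le\lambda\le1/a_{n+1}. \tag{5.3}$$

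The vectors $Z_{n+1}=h(\theta_n)+\gamma_{n+1}$ are bounded by **(H)**, so the choice $\lambda=0$ shows that $\bar\theta$ is Lipschitz. It is also bounded. By the Arzelà–Ascoli theorem, we may pass to a subsequence along which $\bar\theta(s_k+\cdot)$ converges, uniformly on bounded intervals, to a Lipschitz mapping $y:[0,\infty)\to\Theta$.

Fix $t\ge0$ and put $v\equiv h(y(t))$. Fix also $z\in\Theta$ and $\lambda\ge0$, and define

$$\varphi(\theta)\equiv\|\lambda(z-\theta)-v\|+2\|h(\theta)-v\|,\qquad\theta\in\Theta.$$

Since $a_n\to0$, inequality (5.3) applies for all large $n$. Replacing $Z_{n+1}$ by $v$ on both of its sides costs at most $2\|Z_{n+1}-v\|$. Therefore

$$\|\bar\theta'(s)-v\|\le\varphi(\theta_n)+2\|\gamma_{n+1}\|=\varphi(\bar\theta(s))+o(1)\qquad(s\to\infty). \tag{5.4}$$

The last step holds because $\|\bar\theta(s)-\theta_n\|=O(a_{n+1})$ and $\varphi$ is uniformly continuous on bounded subsets of $\Theta$.

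Average (5.4) over $[s_k+t,\ s_k+t+\Delta]$ and let $k\to\infty$. This yields

$$\Big\|\frac{y(t+\Delta)-y(t)}{\Delta}-v\Big\|\le\frac1\Delta\int_t^{t+\Delta}\varphi(y(s))\,ds,\qquad\Delta>0. \tag{5.5}$$

As $\Delta\downarrow0$, the right-hand side tends to $\varphi(y(t))=\|\lambda(z-y(t))-v\|$. The difference quotients on the left lie in $C(y(t))$, and since $z$ and $\lambda$ were arbitrary, they satisfy (5.2). By Lemma 2 they converge to $\bar\Pi_\Theta(y(t),v)$, which is (4.2). ■

**Proof of Theorem 1.** By **(E)** and **(L)**, $\sum_n\mathbf P[\|\gamma_n\|\ge1/j]<\infty$ for every $j=1,2,\ldots$. Hence $\gamma_n\to0$ a.s. by the Borel–Cantelli lemma. Fix a sample path on which this convergence and the properties in (i) and (ii) hold.

Let $\varepsilon>0$. Choose $\delta\in(0,\varepsilon)$ such that every solution starting in

$$B\equiv\{\theta\in\Theta:\ \|\theta-\theta^\star\|\le\delta\}$$

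stays within $\varepsilon$ of $\theta^\star$ and tends to $\theta^\star$.

*Step 1 – The path $\bar\theta$ visits $B$ at arbitrarily large times.* Apply Lemma 3 with $s_k$ running through the times $t_n$ at which $\theta_n\in K$. The limit $y$ starts in $K$, so $\|y(T)-\theta^\star\|<\delta$ for some $T$. Thus $\bar\theta(s_k+T)\in B$ for all large $k$ in the subsequence.

*Step 2 – The path eventually stays within $2\varepsilon$ of $\theta^\star$.* Suppose instead that $\|\bar\theta(\tau_k)-\theta^\star\|>2\varepsilon$ for some times $\tau_k\to\infty$. Let $s_k$ be the last time before $\tau_k$ at which $\bar\theta$ is in the closed set $B$. By Step 1, $s_k$ exists for large $k$ and tends to infinity.

Lemma 3 gives a limit $y$ which starts in $B$. It stays within $\varepsilon$ of $\theta^\star$, and $\|y(T)-\theta^\star\|<\delta$ for some $T>0$. For large $k$ in the subsequence, $\bar\theta$ is therefore within $2\varepsilon$ of $\theta^\star$ throughout $[s_k,s_k+T]$, and $\bar\theta(s_k+T)\in B$. The first fact forces $s_k+T<\tau_k$, and the second then contradicts the choice of $s_k$.

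Since $\varepsilon$ was arbitrary, $\theta_n=\bar\theta(t_n)\to\theta^\star$. ■

## 6. SUFFICIENT CONDITIONS FOR (E)

This section is not needed for Theorem 1. In [2, Secs. 6–7 and App. A], condition **(E)** is derived from a uniform large deviations upper bound for all closed sets. If only **(E)** is wanted, the standard Chernoff bound in the coordinate directions suffices. The underlying link between differentiability and exponential convergence is found in Ellis [9].

Define

$$c_L(q)\equiv\sup_{\theta\in\Theta,\,x\in E}\frac1L\log\mathbf E_{\theta,x}\big[e^{L\langle q,S_L(\theta)\rangle}\big],\qquad c(q)\equiv\limsup_{L\to\infty}c_L(q),\qquad q\in\mathbb R^d,$$

and consider the conditions:

**(C)** $c(q)=o(\|q\|)$ as $q\to0$.

**(G)** For each $\varepsilon>0$ there is $\delta>0$ such that $\|g(\theta,F(\theta)+w)-h(\theta)\|<\varepsilon$ whenever $\theta\in\Theta$ and $\|w\|<\delta$.

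Condition **(G)** is that of [2]. Since $c(0)=0$, condition **(C)** follows from conditions **(C1)** and **(C3)** of [2].

**Proposition 4.** *If* **(L)**, **(C)** *and* **(G)** *hold, then so does* **(E)**.

**Proof.** Given $\varepsilon$, take $\delta$ from **(G)** and put $b\equiv\delta/\sqrt d$. By **(C)**, there is $\lambda>0$ with $c(\lambda u)<\lambda b/2$ for each of the $2d$ signed coordinate vectors $u$. If $\|S_L(\theta)\|\ge\delta$, then $\langle u,S_L(\theta)\rangle\ge b$ for one of them. Markov's inequality gives

$$\sup_{\theta,x}\mathbf P_{\theta,x}[\|S_L(\theta)\|\ge\delta]\le\sum_u e^{L(c_L(\lambda u)-\lambda b)}\le e^{-L\lambda b/4} \tag{6.1}$$

for all large $L$. Take $L=\ell_{n+1}$, which tends to infinity by **(L)**. Conditioning on the past and using **(G)**, we obtain **(E)** with $\beta=\lambda b/4$. ■

## 7. CLOSING COMMENTS

**a.** Probability enters Section 5 only through the fact that $\gamma_n\to0$ a.s. Conditions **(P1)–(P2)** serve only to define the model. If (i) and (ii) are not assumed, the proof still gives convergence a.s. on the event that the iterates are bounded and visit $K$ infinitely often.

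**b.** The gains need not be monotone, provided they are positive, tend to zero and have infinite sum. The set $\Theta$ may be unbounded or have empty interior, and no smoothness of its boundary is required.

**c.** The results in [4,13,14] also allow errors which are small only after weighted summation. Such errors do not arise under **(E)** and **(L)**, and the proof given here makes no claim about them.
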